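# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR WEIGHTED LASSO IN THE HIGH-DIMENSIONAL ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Sun, Zhou and Huang (2017) bounded the error of the weighted Lasso in the additive hazards model by means of the compatibility and cone invertibility factors of the Hessian, and showed that these random factors can be replaced by constants. We give a short proof of both statements. The key observation is that adding one subject changes the scatter matrix of a risk set by a bounded rank-one term, however small that set is. One application of the bounded differences inequality then replaces the V-statistic and empirical process arguments of earlier work. The proof gives a smaller remainder and needs no lower bound on the probability of being at risk. We also correct the accompanying choice of penalty level and recover the selection consistency theorem.

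**Key words and phrases:** Bounded differences; compatibility factor; oracle inequalities; survival analysis; time-dependent covariates.

## 1. Introduction

The additive hazards (AH) model describes the effect of risk factors on a censored event time through differences of hazards. The estimating equation of Lin and Ying (1994) is linear in the regression parameter, so it combines naturally with the Lasso (Tibshirani, 1996) when there are more covariates than subjects. The main difficulty lies in the Hessian. Its covariates are centered at the mean of a random risk set, so it is not a sum of independent matrices.

Several authors have analyzed the model in high dimensions. Gaïffas and Guilloux (2012) obtained oracle inequalities in terms of a restricted eigenvalue of the empirical Hessian. Lin and Lv (2013) proved concentration of that matrix with a functional Hoeffding inequality and entropy bounds. They allowed unbounded covariates, but required paths of bounded variation and a positive probability of remaining at risk. Zhang, Sun, Zhou and Huang (2017), hereafter ZSZH, adapted the Cox model analysis of Huang et al. (2013) to the weighted Lasso. Their main result consists of the oracle inequalities (their Theorem 1) and the nonrandom lower bounds for the factors in them (their Theorem 3). To prove the latter, they recenter at the population mean, bound the size of the risk set from below, and control the centering error by an exponential inequality for degenerate V-statistics.

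In this paper we prove both parts at full strength without any of those three steps. We keep the empirical centering. The expectation of the Hessian is then given by the formula for the expected sample covariance, and the influence of one subject by the updating formula of Welford (1962). McDiarmid's (1989) inequality finishes the argument. These tools are classical, and sample variances have been studied by changing one observation before (for example, Maurer and Pontil, 2009). What appears to be new is their use for this Hessian. For the deterministic part we use the standard argument from linear regression (Ye and Zhang, 2010; Bühlmann and van de Geer, 2011), which makes the convexity argument along a ray in ZSZH unnecessary. We claim no new idea there.

Section 2 fixes the notation. Section 3 states the oracle inequalities, with Theorems 1–3 numbered as in ZSZH. Their Theorem 2, which chooses the penalty level, is false as stated, and we prove a corrected form. Theorems 1 and 3 do not depend on it. Section 4 treats selection consistency, Section 5 concludes, and the Appendix contains the proofs. Statement numbers and comments refer to the manuscript version of ZSZH.

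## 2. The AH model and the weighted $\ell_1$ penalty

Let $N_1,\dots,N_n$ be counting processes on $[0,\tau]$ with no common jumps and with compensators
$$
d\Lambda_i(t)=Y_i(t)\{\lambda_0(t)+\beta_0'Z_i(t)\}\,dt .
$$
The at-risk indicators $Y_i(t)\in\{0,1\}$ and the covariates $Z_i(t)\in\mathbb R^p$ are predictable. Put $M_i=N_i-\Lambda_i$. Let $\bar Z(t)$ be the mean of the $Z_i(t)$ over the risk set $\{i:Y_i(t)=1\}$, or zero if that set is empty. With $v^{\otimes2}=vv'$, define
$$
G(t)=\sum_{i=1}^nY_i(t)\{Z_i(t)-\bar Z(t)\}^{\otimes2},\qquad
A=\frac1n\int_0^\tau G(t)\,dt,\qquad
a=\frac1n\sum_{i=1}^n\int_0^\tau(Z_i-\bar Z)\,dN_i .
$$
The loss $L(\beta)=\beta'A\beta/2-a'\beta$ has gradient $\dot L(\beta)=A(\beta-\beta_0)-U$, where
$$
U=a-A\beta_0=\frac1n\sum_{i=1}^n\int_0^\tau(Z_i-\bar Z)\,dM_i .
$$

For $\lambda>0$ and $\hat W=\operatorname{diag}(\hat w)$ with $\hat w_j\ge0$, the weighted Lasso $\hat\beta$ is any minimizer of
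$$
Q(\beta)=L(\beta)+\lambda|\hat W\beta|_1 .
$$
Write $\hat e=\hat\beta-\beta_0$ and $D=\hat e'A\hat e$. The Karush–Kuhn–Tucker (KKT) conditions, which characterize the minimizers, read
$$
A\hat e=U-\lambda\hat Wg,\qquad |g|_\infty\le1,\qquad g_j\hat\beta_j=|\hat\beta_j|\ \text{ for all } j. \tag{2.1}
$$

## 3. Non-asymptotic oracle inequalities

Let $S\supseteq\{j:\beta_{0j}\ne0\}$ have $d_0\ge1$ elements. Let $W=\operatorname{diag}(w)$ contain nonnegative reference weights, with $\bar w=|w_S|_\infty$ and $m=\min_{j\notin S}w_j>0$. Following ZSZH, set
$$
z^*=\max\{|U_S|_\infty,\ |W_{S^c}^{-1}U_{S^c}|_\infty\},\qquad
\Omega_0=\{\hat w_j\le w_j\text{ on }S,\ \ \hat w_j\ge w_j\text{ on }S^c\}.
$$
Fix $\xi>\bar w$, and put
$$
\eta=\frac{\lambda(1+\bar w)}{\xi+1},\qquad
\Omega=\Omega_0\cap\Big\{z^*\le\frac{\lambda(\xi-\bar w)}{\xi+1}\Big\}.
$$

**Lemma 1.** *On $\Omega$,*
$$
D+\eta|W_{S^c}\hat e_{S^c}|_1\le(\lambda\bar w+z^*)|\hat e_S|_1\le\xi\eta|\hat e_S|_1. \tag{3.1}
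$$

In particular, $\hat e$ lies in the cone $\Theta=\{b:|W_{S^c}b_{S^c}|_1\le\xi|b_S|_1\}$. For a nonnegative definite matrix $B$, the squared compatibility factor $\kappa^2(B)$, the weak cone invertibility factor $F_q(B)$ with $q\ge1$, and the squared restricted eigenvalue $\mathrm{RE}^2(B)$ are the three cases of
$$
\Phi(B)=\inf_{0\ne b\in\Theta}\frac{b'Bb}{h(b)},\qquad
h(b)=\frac{|b_S|_1^2}{d_0},\quad\frac{|b_S|_1|b|_q}{d_0^{1/q}},\quad|b|_2^2, \tag{3.2}
$$
respectively. An upper bound with a zero denominator is read as $+\infty$.

**Theorem 1.** *On $\Omega$,*
$$
D\le\frac{\xi^2\lambda^2d_0(1+\bar w)^2}{(\xi+1)^2\kappa^2(A)},\qquad
|\hat e|_1\le\frac{\lambda d_0(1+\bar w)(\xi+m)^2}{4m(\xi+1)\kappa^2(A)}, \tag{3.3}
$$
*and*
$$
|\hat e|_q\le\frac{d_0^{1/q}(\lambda\bar w+z^*)}{F_q(A)},\qquad q\ge1. \tag{3.4}
$$

These are exactly the bounds of ZSZH. They need no assumption on the covariates. The next theorem chooses $\lambda$ so that the condition on $z^*$ is likely to hold. Write $\ell_n(y)=\sqrt{(2/n)\log y}$.

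**Theorem 2.** *Suppose $|Z_i(t)-Z_l(t)|_\infty\le K$ for all $i,l,t$. For $0<\epsilon<1$ and $c>0$, let*
$$
x=\ell_n(2p/\epsilon),\qquad
\lambda=\frac{\xi+1}{\xi-\bar w}\,Kx\cdot\frac{c+x/2}{\min(1,m)} . \tag{3.5}
$$
*Outside an event of probability at most $\epsilon$, the following holds. If $\Omega_0$ occurs, $\sum_iN_i(\tau)\le c^2n$, $\kappa(A)\ge C_\kappa>0$ and $F_q(A)\ge C_{F,q}>0$, then*
$$
D\le\frac{\xi^2\eta^2d_0}{C_\kappa^2},\qquad
|\hat e|_1\le\frac{\eta d_0(\xi+m)^2}{4mC_\kappa^2},\qquad
|\hat e|_q\le\frac{\xi\eta d_0^{1/q}}{C_{F,q}} .
$$

**Remark 1.** For survival data $N_i(\tau)\le1$, so $c=1$ is always available. ZSZH state these bounds without the last factor in (3.5). If $m\ge1$ and $x<1$, the choice $c=1-x/2$ recovers their penalty level, on the event that at least a fraction $x$ of the subjects have no observed failure.

Some correction is necessary. Example 1 in the Appendix disproves their Theorem 2 for small weights. Example 2 shows that the tail bound in its proof fails even for unit weights. We do not decide whether their exact constant is valid for $m\ge1$ with no condition on the number of failures.

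We turn to the lower bounds for the factors. Suppose the $(Y_i,Z_i)$ are i.i.d. copies of $(Y,Z)$ and
$$
P\{|Z_1(t)-Z(t)|_\infty\le K\}=1\quad\text{for each }t, \tag{3.6}
$$
where $Z$ is independent of $Z_1$. Let $r(t)=EY(t)$ and $V(t)=\operatorname{Cov}\{Z(t)\mid Y(t)=1\}$, with $V(t)=0$ if $r(t)=0$. For $0<t^*\le\tau$, the truncated Hessian and its population version are
$$
\bar A(t^*)=\frac1n\int_0^{t^*}G(t)\,dt,\qquad A(t^*)=\int_0^{t^*}r(t)V(t)\,dt .
$$
For $0<\epsilon<1$, put
$$
\delta=K^2t^*\Big\{\frac12\,\ell_n\big(p(p+1)/\epsilon\big)+\frac1{4n}\Big\}
\ \le\ K^2t^*\,\ell_n\big(p(p+1)/\epsilon\big). \tag{3.7}
$$

**Lemma 2.** *Under these assumptions, with probability at least $1-\epsilon$,*
$$
\max_{j,k}|\bar A_{jk}(t^*)-A_{jk}(t^*)|\le\delta .
$$

**Theorem 3.** *Under the same assumptions, let $\rho=1+\xi/m$. With probability at least $1-\epsilon$, every $\Phi$ in (3.2) satisfies*
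$$
\Phi(A)\ge\Phi(A(t^*))-d_0\rho^2\delta, \tag{3.8}
$$
*and, for $1\le q\le2$,*
$$
\min\{\kappa^2(A),\ \rho^{2/q-1}F_q(A)\}\ge\mathrm{RE}^2(A)\ge\Lambda_{\min}(A(t^*))-d_0\rho^2\delta, \tag{3.9}
$$
*where $\Lambda_{\min}$ is the smallest eigenvalue.*

**Remark 2.** Theorem 3 of ZSZH asserts (3.8) and (3.9) with probability $1-2\epsilon$, and with $\delta$ replaced by
$$
K^2t^*\big\{\ell_n(p(p+1)/\epsilon)+2t_{n,p,\epsilon}^2/r(t^*)\big\},
$$
where $t_{n,p,\epsilon}$ comes from the V-statistic inequality. By (3.7), our theorem implies theirs. It also allows $r(t^*)=0$ and nonmonotone $Y_i$, as under delayed entry.

## 4. Selection consistency

For completeness we include Theorem 5 of ZSZH. The primal–dual witness argument of Wainwright (2009), with the uniform irrepresentable condition of van de Geer and Bühlmann (2009), proves it without differentiating a solution path. Write $\|\cdot\|_\infty$ for the $\ell_\infty$ operator norm.

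**Theorem 4.** *Suppose $A_S$ is invertible, and let $\Gamma=\hat W_{S^c}^{-1}A_{S^cS}A_S^{-1}$ satisfy $\|\Gamma\|_\infty\le\kappa_1$. On $\Omega_0\cap\{z^*(1+\kappa_1)<(1-\kappa_0)\lambda\}$, the following hold.*

*(i) If $|\Gamma\hat W_S\sigma|_\infty\le\kappa_0$ for all $\sigma\in\{-1,1\}^S$, then $\hat\beta_{S^c}=0$.*

*(ii) If $|\Gamma\hat W_S\operatorname{sgn}(\beta_{0S})|_\infty\le\kappa_0$ and $\|A_S^{-1}\|_\infty(\lambda|\hat w_S|_\infty+z^*)<\min_{j\in S}|\beta_{0j}|$, then $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$.*

The hypotheses on $\Gamma$ are the instances of conditions (4.3) and (4.4) of ZSZH in which the support is all of $S$, so their theorem follows.

## 5. Concluding remarks

The mean of a small risk set is unstable, which is why arguments that estimate it need a lower bound on the probability of being at risk. The unnormalized scatter matrix is stable at every size, and it is all that the Hessian involves. In the Cox model the risk-set covariance is weighted, normalized and integrated against the observed failures, so Lemma 2 does not carry over directly. We have not revisited the multistage algorithm or the dimension bound of ZSZH.

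## 6. Appendix

The only concentration result used for Theorems 1 and 3 is the bounded differences inequality (McDiarmid, 1989). If $f$ is a measurable function of $n$ independent random elements, and changing any one argument changes $f$ by at most $\gamma$, then
$$
P\{|f-Ef|>y\}\le2\exp\{-2y^2/(n\gamma^2)\},\qquad y>0. \tag{6.1}
$$

**Proof of Lemma 1.** By (2.1), $D=\sum_j\hat e_j(U_j-\lambda\hat w_jg_j)$. For $j\in S$, the summand is at most $(\lambda\bar w+z^*)|\hat e_j|$. For $j\notin S$ we have $\hat e_j=\hat\beta_j$, so it is at most $-(\lambda-z^*)w_j|\hat e_j|$. On $\Omega$, $\lambda-z^*\ge\eta$ and $\lambda\bar w+z^*\le\xi\eta$. □

**Proof of Lemma 2.** By (3.6), the interval $I_j(t)$ between the essential infimum and supremum of the $j$th coordinate of $Z(t)$ has length at most $K$. By Fubini's theorem, we may restrict attention to paths whose coordinates lie in these intervals for almost every $t$.

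*Expectation.* Let $R=\sum_iY_i(t)$. Given $Y_1(t),\dots,Y_n(t)$, the covariates in the risk set are $R$ i.i.d. vectors with covariance $V(t)$. Their scatter matrix $G(t)$ therefore has conditional mean $(R-1)_+V(t)$, and
$$
EG(t)=\{nr(t)-P(R\ge1)\}V(t).
$$
Since $|V_{jk}(t)|\le K^2/4$, every entry of $E\bar A(t^*)-A(t^*)$ is at most $K^2t^*/(4n)$ in absolute value.

*Influence of one subject.* Fix $i$ and $t$. Let $R^-$, $\bar z$ and $G^-$ be the size, mean and scatter matrix of the risk set without subject $i$. Expanding the square gives
$$
G(t)=G^-+Y_i(t)\frac{R^-}{R^-+1}\{Z_i(t)-\bar z\}^{\otimes2}, \tag{6.2}
$$
where the last term is zero if $R^-=0$. If $R^-\ge1$, then $\bar z_j\in I_j(t)$, so $I_j(t)-\bar z_j=[-u_j,v_j]$ with $u_j,v_j\ge0$. The $(j,k)$ entry of the last term in (6.2) thus lies in
$$
[-u_jv_k-v_ju_k,\ \ u_ju_k+v_jv_k].
$$
This interval does not depend on subject $i$, and its length is $(u_j+v_j)(u_k+v_k)\le K^2$. Hence replacing the whole path of subject $i$ changes $\bar A_{jk}(t^*)$ by at most $\gamma=K^2t^*/n$.

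Apply (6.1) with $y=K^2t^*\ell_n(p(p+1)/\epsilon)/2$. Each of the $p(p+1)/2$ entries with $j\le k$ differs from its expectation by more than $y$ with probability at most $2\epsilon/\{p(p+1)\}$. The union bound and the estimate of the expectation give the lemma. □

**Proof of Theorem 1.** Assume $\hat e\ne0$ and put $s=|\hat e_S|_1$. Since $\hat e\in\Theta$, we have $0<s\le\sqrt{d_0D}/\kappa(A)$. Together with $D\le\xi\eta s$, this gives $D\le\xi^2\eta^2d_0/\kappa^2(A)$.

Next, $m|\hat e|_1\le ms+|W_{S^c}\hat e_{S^c}|_1$. Using (3.1) and completing the square in $\sqrt D$,
$$
\eta m|\hat e|_1\le(\xi+m)\eta s-D
\le\frac{(\xi+m)\eta\sqrt{d_0D}}{\kappa(A)}-D
\le\frac{(\xi+m)^2\eta^2d_0}{4\kappa^2(A)} .
$$
Substituting the value of $\eta$ gives (3.3). Finally, (3.2) and (3.1) give $F_q(A)|\hat e|_q\le d_0^{1/q}D/s\le d_0^{1/q}(\lambda\bar w+z^*)$. □

**Proof of Theorem 2.** We use a counting process form of the argument behind Corollary 2.3 of Fan, Grama and Liu (2015). Fix $j$ and a sign, and put $H_i=\pm Y_i(Z_{ij}-\bar Z_j)/K$. Then $|H_i|\le1$ and
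$$
X:=\sum_i\int_0^\tau H_i\,dM_i=\pm nU_j/K .
$$
Let $\theta=x/(c+x)$, and define
$$
\mathcal E(t)=\exp\Big\{\sum_i\int_0^t\log(1+\theta H_i)\,dN_i-\theta\sum_i\int_0^tH_i\,d\Lambda_i\Big\}.
$$
As there are no common jumps, $d\mathcal E(t)=\theta\mathcal E(t-)\sum_iH_i(t)\,dM_i(t)$. Thus $\mathcal E$ is a nonnegative local martingale, and $E\mathcal E(\tau)\le1$. By Markov's inequality, $\log\mathcal E(\tau)\le nx^2/2$ except with probability at most $\epsilon/(2p)$.

For $|y|\le\theta$, the logarithmic series gives $y-\log(1+y)\le\theta^2/\{2(1-\theta)\}$. Outside the exceptional event, if $\sum_iN_i(\tau)\le c^2n$, then
$$
\theta X=\log\mathcal E(\tau)+\sum_i\int_0^\tau\{\theta H_i-\log(1+\theta H_i)\}\,dN_i
\le\frac{nx^2}2+\frac{c^2n\theta^2}{2(1-\theta)} .
$$
This says $X\le nx(c+x/2)$. Take a union bound over the $2p$ choices of coordinate and sign. Off the resulting event, $\sum_iN_i(\tau)\le c^2n$ implies
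$$
z^*\le\frac{|U|_\infty}{\min(1,m)}\le\frac{\lambda(\xi-\bar w)}{\xi+1}.
$$
Now apply Theorem 1 and $\lambda\bar w+z^*\le\xi\eta$. □

**Proof of Theorem 3.** Let $0\ne b\in\Theta$, so that $|b|_1\le\rho|b_S|_1$. By Hölder's inequality, each $h$ in (3.2) satisfies $|b_S|_1^2\le d_0h(b)$. Since $G(t)$ is nonnegative definite, on the event of Lemma 2 we have
$$
b'Ab\ge b'\bar A(t^*)b\ge b'A(t^*)b-\delta|b|_1^2\ge b'A(t^*)b-d_0\rho^2\delta\,h(b).
$$
Dividing by $h(b)$ and taking infima proves (3.8). The case $h(b)=|b|_2^2$ gives the second inequality in (3.9). The first follows from $|b_S|_1\le d_0^{1/2}|b|_2$ and, for $1\le q\le2$,
$$
|b|_q\le|b|_1^{2/q-1}|b|_2^{2-2/q}\le(\rho d_0^{1/2})^{2/q-1}|b|_2 .\qquad\square
$$

**Proof of Theorem 4.** We first find $b$ supported on $S$, and a subgradient $g$ of $|\cdot|_1$ at $b_S$, such that
$$
A_S(b-\beta_0)_S=U_S-\lambda\hat W_Sg,\qquad|\Gamma\hat W_Sg|_\infty\le\kappa_0. \tag{6.3}
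$$
In case (i), let $b$ minimize $Q$ among vectors supported on $S$. Its KKT conditions give the equation. The inequality holds because $g$ is a convex combination of sign vectors. In case (ii), take $g=\operatorname{sgn}(\beta_{0S})$ and define $b$ by the equation. Then $|(b-\beta_0)_S|_\infty<\min_{j\in S}|\beta_{0j}|$, so $\operatorname{sgn}(b_S)=g$.

In both cases,
$$
|\hat W_{S^c}^{-1}\dot L(b)_{S^c}|_\infty
=|\Gamma(U_S-\lambda\hat W_Sg)-\hat W_{S^c}^{-1}U_{S^c}|_\infty
\le\kappa_1z^*+\kappa_0\lambda+z^*<\lambda. \tag{6.4}
$$
Hence $b$ minimizes $Q$ over $\mathbb R^p$. For any minimizer $\hat\beta$,
$$
Q\{(b+\hat\beta)/2\}\le Q(b)-(\hat\beta-b)'A(\hat\beta-b)/8,
$$
so $A(\hat\beta-b)=0$ and $\dot L(\hat\beta)=\dot L(b)$. The strict inequality in (6.4) and the KKT conditions force $\hat\beta_{S^c}=0$. Since $A_S$ is invertible, $\hat\beta=b$. □

We close with the two examples cited in Remark 1. Both use survival data with time-independent covariates, $K=1$, $S=\{1\}$, and censoring only at $\tau$.

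**Example 1.** Take $p$ independent Bernoulli$(1/2)$ covariates, $\beta_0=0$, $\lambda_0\equiv1$ and $\tau=\xi=1$. Let $\hat w=w$, with $w_1=0$ and $w_j=1/n$ for $j\ge2$. The penalty level of ZSZH is $\lambda=2\ell_n(2p/\epsilon)$.

Fix $p$ and $\epsilon$, and let $n\to\infty$. With $\nu=(1-e^{-1})/4$, the law of large numbers and the martingale central limit theorem (as in Lin and Ying, 1994) give $A\to\nu I$ in probability and $\sqrt nU\Rightarrow N(0,\nu I)$. By (2.1), $|A\hat e-U|_\infty\le\lambda/n$, so $nD\Rightarrow\chi_p^2$.

Both $\kappa^2(A)$ and $F_2(A)$ are at least $\Lambda_{\min}(A)$, and so exceed $\nu/2$ with probability tending to one. Theorem 2 of ZSZH, with $C_\kappa^2=C_{F,2}=\nu/2$, would therefore give
$$
P\{\chi_p^2\le(4/\nu)\log(2p/\epsilon)\}\ge1-\epsilon .
$$
This is false for large $p$.

**Example 2.** ZSZH use the bound $P\{z^*>Kx\}\le2pe^{-nx^2/2}$. Take unit weights, $n=p=2$, $\tau=30$, $\lambda_0\equiv0$ and $\beta_0=(1,0)'$. Let the first covariate be Bernoulli$(1/2)$ and the second be zero. With probability $e^{-30}/2$, exactly one subject has first covariate 1 and neither subject fails. Then $a=0$ and $z^*=A_{11}=7.5$. Thus $P\{z^*>6\}\ge e^{-30}/2>4e^{-36}$, contrary to the bound at $x=6$.

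## References

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data: Methods, Theory and Applications.* Springer.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, **20**, no. 1, 1–22.

Gaïffas, S. and Guilloux, A. (2012). High-dimensional additive hazards models and the Lasso. *Electronic Journal of Statistics*, **6**, 522–546.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the Lasso in the Cox model. *The Annals of Statistics*, **41**, 1142–1165.

Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. *Biometrika*, **81**, 61–71.

Lin, W. and Lv, J. (2013). High-dimensional sparse additive hazards regression. *Journal of the American Statistical Association*, **108**, 247–264.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Proceedings of the 22nd Conference on Learning Theory*.

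McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, London Mathematical Society Lecture Note Series, **141**, 148–188.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, **58**, 267–288.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, **3**, 1360–1392.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, **55**, 2183–2202.

Welford, B. P. (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics*, **4**, 419–420.

Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *Journal of Machine Learning Research*, **11**, 3519–3540.

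Zhang, H., Sun, L., Zhou, Y. and Huang, J. (2017). Oracle inequalities and selection consistency for weighted Lasso in high-dimensional additive hazards model. *Statistica Sinica*, **27**, 1903–1920.
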